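\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\C{\mathcal C}
\def\e{\epsilon}
\def\Leb{\mathrm{Leb}}

\begin{document}

\title[Optimal observation schedules]{Optimal deterministic observation schedules\\ in a Brownian switching problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A manager opens and closes a facility, at fixed positive costs, on the basis of noisy observations of its Brownian revenue. We let her distribute a given total observation precision over a finite horizon, according to any measure chosen in advance. We prove that an optimal schedule exists and that every optimal schedule consists of finitely many instantaneous measurements, although measurements carry no fixed cost. Without switching costs, and for a revenue started at $0$, optimal schedules have a density instead. For positive switching costs, a revenue started at $0$ and a budget tending to infinity, suitably spaced equal batches lose asymptotically at most $\sqrt3/2$ times as much, relative to full information, as observation with constant noise.
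\end{abstract}

\maketitle

\section{Introduction}

This paper is about the timing of observations in a two mode optimal switching problem. An open facility earns revenue at the rate $W_t$, where $W$ is a Brownian motion, a closed facility earns nothing, and every change of mode is costly. In the model of Olofsson \cite{O18} the manager sees $W$ through white noise of constant size $\e$. Over a horizon $T$ she therefore uses a total precision $T/\e^2$, which can be thought of as a number of samples, and she spreads it evenly. Suppose that she could decide in advance when to take these samples. Would she still want to observe continuously?

Switching under full information is well understood, see \cite{HJ07} and \cite{DHP09}. Under incomplete information a numerical method is given in \cite{LNO14}. In \cite{O18}, which builds on the treatment of optimal stopping in \cite{F78}, the value is shown to be monotone in $\e$ and to converge to the full information value as $\e\to0$. In these papers the observation scheme is given. The design of such schemes is classical for quadratic criteria, see \cite{MPD67} and, for recent work, \cite{AAMJ19} and \cite{KMZ24}. Discrete observation times also arise when each observation has a fixed cost, as in \cite{BEG20} and \cite{Bar25}. The closest work we know is that of Immorlica, Kash and Lucier \cite{IKL21}. They allocate a sampling budget over time in order to track a Gaussian random walk, with an outside option and without switching costs. When the cost of sampling is linear, their optimum is approached by alternating long pauses with long periods of sampling at a constant rate. We are not aware of earlier results on the optimal allocation of precision in a switching problem.

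We show that positive switching costs rule out continuous observation altogether. Among all measures with a given total precision, every optimal one has finite support. This holds for every budget, horizon and initial state, and it fails when switching is free. We also estimate the gain from batching when the revenue starts at $0$ and $\e$ is small. Collecting the samples into batches at distance $2\e/\sqrt3$ then increases the mean square filtering error by about $15$ percent, and yet it reduces the loss of profit by at least $13$ percent.

Section \ref{sec:form} sets up the problem and Section \ref{sec:main} states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:num} tabulates the gain from batching, and Section \ref{sec:concl} lists what is left open.

\section{Problem formulation and preliminaries}\label{sec:form}

\subsection{Switching under full information}
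A \emph{strategy} starting at time $s_0$ in mode $j\in\{0,1\}$ is an adapted, right-continuous, $\{0,1\}$-valued process $u$ with finitely many jumps and with $u_{s_0-}=j$. Mode $1$ is open and mode $0$ is closed. The cost of $u$ is
\[
\C(u)=\sum_{s\ge s_0}\big(c_{01}(u_s-u_{s-})^++c_{10}(u_s-u_{s-})^-\big).
\]
We use the following result from \cite{HJ07} and \cite{DHP09}.

\begin{theorem}\label{thm:HJ}
Let $c_{01},c_{10}>0$. Let $\psi$ be progressively measurable in a Brownian filtration on $[0,s_1]$, with $\E\int_0^{s_1}\psi_s^2ds<\infty$. Then the processes
\[
Y^j_s=\operatorname*{ess\,sup}_{u:\,u_{s-}=j}\E\Big[\int_s^{s_1}\psi_{s'}u_{s'}ds'-\C(u)\,\Big|\,\F_s\Big],\qquad j=0,1,
\]
have continuous versions. It is optimal to open as soon as $Y^1-Y^0=c_{01}$ and to close as soon as $Y^1-Y^0=-c_{10}$.
\end{theorem}

\subsection{Switching under an observation schedule}
Let $W$ and $\bar W$ be independent Brownian motions with $W_0=x$ and $\bar W_0=0$. A \emph{schedule} is a finite Borel measure $\lambda$ on $(0,T)$, and $|\lambda|$ denotes its mass. The $q$-th unit of precision is spent at time $\tau(q)=\inf\{t:\lambda(0,t]\ge q\}$. The observations and the information available at time $t$ are
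\[
\xi_q=\int_0^qW_{\tau(q')}dq'+\bar W_q,\qquad \G_t=\sigma\big(\xi_q:q\le\lambda(0,t]\big).
\]
All filtrations are completed. The value of the schedule is
\[
V(\lambda)=\sup_u\E\Big[\int_0^TW_tu_t\,dt-\C(u)\Big],
\]
where $u$ ranges over $\G$-adapted strategies starting in mode $i$. We write $V^0$ for the value when $W$ itself is observed.

An atom of mass $q$ at time $t$ amounts to one measurement of $W_t$ with an independent $N(0,1/q)$ error. For $\lambda_\e=\e^{-2}dt$, the process $\e^2\xi_{t/\e^2}$ equals $\int_0^tW_sds$ plus $\e$ times a Brownian motion. Hence $V(\lambda_\e)$ is the value studied in \cite{O18}, taken at time $0$.

\subsection{Assumptions}
The horizon $T>0$, the initial revenue $x\in\R$ and the initial mode $i$ are known. The costs $c_{01}$ and $c_{10}$ are positive constants, except in Theorem \ref{thm:free}. Schedules are deterministic, so the switching decisions react to the observations but the observation times do not. A schedule is \emph{optimal for the budget} $\Lambda\in(0,\infty)$ if it maximizes $V$ subject to $|\lambda|\le\Lambda$.

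\section{Main results}\label{sec:main}

\begin{theorem}[Finitely many measurements]\label{thm:finite}
Let $c_{01},c_{10}>0$. For every $T$, $x$, $i$ and $\Lambda$ there is an optimal schedule. Every optimal schedule has the form
\[
\lambda=\sum_{k=1}^nq_k\delta_{t_k},\qquad n<\infty,\qquad \sum_{k=1}^nq_k=\Lambda .
\]
\end{theorem}

In particular $\lambda_\e$ is never optimal for its own budget. The reason, informally, is that a manager who observes in batches switches only just after a batch, when her information is fresher than it is on average. Merging the observations in a short window gains more in this way than it loses. The next result shows that the switching costs are needed.

\begin{theorem}[Free switching]\label{thm:free}
Let $c_{01}=c_{10}=0$ and $x=0$. For every $\Lambda$ there is an optimal schedule. Every optimal schedule is the image of $k^{-2}r^{-1/3}dr$ on $(0,R)$ under $r\mapsto r+kr^{1/6}$, for some $k,R>0$. In particular it is absolutely continuous.
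\end{theorem}

To measure the gain from batching, let $\lambda_{\e,h}$ have an atom of mass $h/\e^2$ at each multiple of $h$ in $(0,T)$. Then $|\lambda_{\e,h}|\le|\lambda_\e|$.

\begin{theorem}[Gain from batching]\label{thm:gain}
Let $c_{01},c_{10}>0$, $x=0$ and $\alpha>0$. Then
\[
\limsup_{\e\to0}\frac{V^0-V(\lambda_{\e,\alpha\e})}{V^0-V(\lambda_\e)}\le\sqrt{1+\frac{\alpha^2}4}-\frac\alpha4 .
\]
The right-hand side is smallest at $\alpha=2/\sqrt3$, where it equals $\sqrt3/2$.
\end{theorem}

The bound depends neither on the horizon nor on the costs. Both schedules spread the budget evenly on the macroscopic scale, so the gain comes from batching alone.

\section{Proof of the main results}\label{sec:proofs}

We first use the variance of the filter as a new time variable. This makes the profit of a strategy linear in the schedule and gives an explicit formula for the budget. We then prove Theorem \ref{thm:finite} by perturbing the schedule and the strategy together. Theorems \ref{thm:free} and \ref{thm:gain} are proved last.

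\subsection{Stochastic filtering}
The use of innovations below follows \cite{F78} and \cite{O18}. The time change is standard in sequential analysis, see for instance \cite{EK21}. The description of Gaussian information by a delay appears in \cite{Bal23}.

A \emph{clock} is a measure $\mu$ on $[0,T]$ of mass $T$. We denote its support by $S$ and put
\[
R=\max S,\qquad t(r)=\mu[0,r),\qquad\theta(r)=t(r)-r,\qquad K(\mu)=\int_0^R\frac{dr}{(\theta(r)^+)^2}.
\]
If $K(\mu)\le\Lambda$ and $0<r\le R$, then $\Lambda\ge\int_0^r((t(r)-s)^+)^{-2}ds$. This forces $\theta(r)>0$, and the integral then equals $r/(\theta(r)t(r))$. Hence
\begin{equation}\label{eq:theta}
\frac r{\Lambda T}\le\theta(r)\le T,\qquad 0<r\le R .
\end{equation}

\begin{proposition}\label{prop:clock}
For a schedule $\lambda$, let $\rho(t)$ be the variance of $\E[W_t|\G_t]$, and let $\mu$ be the image of Lebesgue measure on $[0,T)$ under $\rho$. There is a Brownian motion $\beta$ started at $x$ such that $\E[W_t|\G_t]=\beta_{\rho(t)}$ and $\G_t=\F^\beta_{\rho(t)}$. The map $\lambda\mapsto\mu$ is a bijection from schedules onto clocks with $K(\mu)<\infty$. Moreover $\lambda$ is the image of $\theta(r)^{-2}dr$ on $(0,R)$ under $t(\cdot)$, so that $|\lambda|=K(\mu)$.
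\end{proposition}

\begin{proof}
Let $m_q=\E[W_T|\F^\xi_q]=\E[W_{\tau(q)}|\F_q^\xi]$. Since the system is Gaussian, the innovation $I_q=\xi_q-\int_0^qm_{q'}dq'$ is a Brownian motion generating $\F^\xi$, and $dm_q=P(q)dI_q$ with
\[
P(q)=\operatorname{Cov}(W_T,W_{\tau(q)}|\F^\xi_q)=\operatorname{Var}(W_{\tau(q)}|\F^\xi_q)
\]
deterministic, see \cite[Theorems 7.12, 7.16 and 8.1]{LS77}. For $q>0$ we have $P(q)>0$, because $\tau(q)>0$ and the law of $(W,\xi)$ is equivalent to that of $(W,\bar W)$. Thus $r(q)=\operatorname{Var}m_q$ is strictly increasing and solves
\begin{equation}\label{eq:ode}
r'(q)=P(q)^2=(\tau(q)-r(q))^2,\qquad r(0)=0 .
\end{equation}
Define $\beta$ by $m_q=\beta_{r(q)}$, and continue it independently up to time $T$. We have $\rho(t)=r(\lambda(0,t])$, and $\rho(t)<r(q)$ if and only if $t<\tau(q)$. Hence $t(r(q))=\tau(q)$, $R=r(|\lambda|)$ and $dq=\theta^{-2}dr$.

Conversely, let $K(\mu)<\infty$. Put $q(r)=\int_0^r\theta^{-2}$ and $\tau(q(r))=t(r)$. This defines a schedule. The inverse of $q(\cdot)$ is the unique solution of \eqref{eq:ode}, so the clock of this schedule is $\mu$.
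\end{proof}

\subsection{Reduction to full information}
From now on $\F$ is the filtration of $\beta$. For a clock $\mu$ and an $\F$-adapted strategy $u$ on $[0,T]$ starting in mode $i$, put
\[
f_u(r)=\E[\beta_ru_r],\qquad J(\mu,u)=\int f_u\,d\mu-\E\,\C(u),\qquad U(\mu)=\sup_uJ(\mu,u).
\]
Let $v_j(r,y)$ be the supremum of $\E[\int_{[r,T]}\beta u\,d\mu-\C(u)]$ when $\beta_r=y$ and $u_{r-}=j$. Let $D=v_1-v_0$, which takes values in $[-c_{10},c_{01}]$.

The substitution $(\beta,u)\mapsto(-\beta,1-u)$ exchanges the two modes and the two costs, and changes $f_u$ and $J$ by constants. We refer to it as \emph{symmetry}.

\begin{proposition}\label{prop:rule}
Let $\mu$ be a clock.
\begin{enumerate}
\item[(i)] As functions of $y$, $v_0(r,y)$, $v_1(r,y)$ and $D(r,y)$ are non-decreasing and Lipschitz with constant $\mu[r,T]$.
\item[(ii)] There are $b_0>0$ and functions $b_+\ge b_0$ and $b_-\le-b_0$, with values in $[-\infty,\infty]$ and infinite outside $S$, such that $\{D=c_{01}\}=\{y\ge b_+(r)\}$ and $\{D=-c_{10}\}=\{y\le b_-(r)\}$. Both sets are closed.
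\item[(iii)] The strategy which opens as soon as $\beta_r\ge b_+(r)$ and closes as soon as $\beta_r\le b_-(r)$ is optimal from every starting point. We call it \emph{the rule} of $\mu$.
\item[(iv)] If $\mu$ is the clock of $\lambda$, then $V(\lambda)=U(\mu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We stretch out the atoms of $\mu$. The intervals $L_r=[r+\mu[0,r),\,r+\mu[0,r]]$ partition $[0,2T]$. Put $\hat r(s)=r$ for $s\in L_r$. Then $\hat r$ is non-decreasing and $1$-Lipschitz, and it maps $(1-\hat r'(s))ds$ to $\mu$. Realize $X_s=\beta_{\hat r(s)}$ as an integral of $\sqrt{\hat r'}$ against a Brownian motion, and apply Theorem \ref{thm:HJ} with $\psi_s=(1-\hat r'(s))X_s$. Since $X$ has independent increments, $Y^j_s=\tilde v_j(s,X_s)$ with continuous value functions $\tilde v_j$. Let $\tilde D=\tilde v_1-\tilde v_0$.

Raising the starting point by $\eta>0$ raises the profit of a fixed strategy by an amount between $0$ and $\eta\int_s^{2T}(1-\hat r')$. This gives the monotonicity and the Lipschitz bound for $\tilde v_j$. Next, let $u$ start in mode $1$ from $y$, and let $u'$ start in mode $0$ from $y+\eta$. Use instead $u\wedge u'$ from $y$ and $u\vee u'$ from $y+\eta$. The total revenue does not decrease, and $\C(u\wedge u')+\C(u\vee u')\le\C(u)+\C(u')$. Hence $\tilde D(s,y)\le\tilde D(s,y+\eta)$, and $\tilde D$ has the same Lipschitz bound.

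We claim that $\tilde D(s,0)<c_{01}$. Let $X_s=0$ and let $\sigma$ be the hitting time of $\eta>0$. Replacing a strategy $u$ which starts open by $u1_{[\sigma,2T]}$ gives
\[
\tilde D(s,0)\le\E\int_s^{\sigma\wedge2T}X_{s'}^+ds'+c_{01}\P(\sigma\le2T).
\]
As $\eta\to0$, the first term is at most $\eta\,\E\,\Leb\{s'<\sigma:\hat r(s')>\hat r(s)\}=o(\eta)$, while $\P(\sigma>2T)\ge c\eta$ for some $c>0$. This proves the claim. By symmetry $\tilde D(s,0)>-c_{10}$. By compactness there is $b_0>0$ such that $-c_{10}<\tilde D<c_{01}$ for $|y|\le b_0$.

If $s<s'$ lie in the same $L_r$ and $y>0$, then
\[
\tilde v_1(s,y)\ge\tilde v_1(s',y)+y(s'-s),\qquad\tilde v_0(s,y)\le\tilde v_0(s',y)+y(s'-s).
\]
So $\tilde D(s',y)=c_{01}$ implies $\tilde D(s,y)=c_{01}$, and symmetrically for $-c_{10}$. Therefore the optimal strategy of Theorem \ref{thm:HJ}, started at the left end of some $L_r$, switches only at left ends. It is thus of the form $u_{\hat r(s)}$ for a strategy $u$ in the variable $r$. It follows that $v_j(r,y)=\tilde v_j(\min L_r,y)$. It also follows that $\{D=c_{01}\}$ is the image of the closed set $\{\tilde D=c_{01}\}$ under the proper map $(s,y)\mapsto(\hat r(s),y)$, and likewise for $-c_{10}$.

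If $r<r'$ and $\mu[r,r')=0$, then $D(r,y)=\E[D(r',\beta_{r'})|\beta_r=y]\in(-c_{10},c_{01})$. Also $D(T,\cdot)=0$ if $T\notin S$. Hence $b_\pm$ are infinite outside $S$, and (i)--(iii) are proved.

For (iv), note that $V(\lambda)$ is the supremum of $\E[\int_0^T\beta_{\rho(t)}w_tdt-\C(w)]$ over $\G$-adapted strategies $w$. Taking $w_t=u_{\rho(t)}$ gives $V(\lambda)\ge U(\mu)$. Conversely, a switch of $w$ at time $t$ can be made at $s=t+\rho(t)\in L_{\rho(t)}$ in the stretched problem, with the same profit. So $V(\lambda)\le\tilde v_i(0,x)=U(\mu)$.
\end{proof}

The mode of the rule is determined by which of the two switching regions was visited last. Hence the rule is \emph{monotone}: raising the path of $\beta$ or the initial mode can only raise the mode at every time.

Call a strategy \emph{regular} if, for some $b>0$, it opens only when $\beta\ge b$ and closes only when $\beta\le-b$. Rules are regular. The number of switches of a regular strategy has all moments, and optional sampling gives
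\[
f_u(r)=ix+\E\sum_{\sigma\le r}|\beta_\sigma|,
\]
where the sum runs over the switching times. Thus $f_u$ is non-decreasing and right-continuous, and
\begin{equation}\label{eq:parts}
\int f_u\,d\mu=Tf_u(0)+\int_{(0,T]}(T-t(r))\,df_u(r).
\end{equation}

\subsection{Existence and a variational inequality}

\begin{lemma}\label{lem:exist}
$U$ attains its maximum on $\{K\le\Lambda\}$, and every maximizer has $K(\mu)=\Lambda$.
\end{lemma}

\begin{proof}
Since $K(\mu)=\int_0^T1_{\{t(r)<T\}}(\theta^+)^{-2}dr$, Fatou's lemma shows that $\{K\le\Lambda\}$ is weakly compact. Let $\mu_n\to\mu$, and let $u^n$ be the rule of $\mu_n$, kept constant after $T$. The quantile functions of $\mu_n$ converge almost everywhere, and the $f_{u^n}$ are non-decreasing and uniformly bounded. Hence, for $\gamma>0$,
\[
\int f_{u^n}d\mu_n\le\int f_{u^n}(r+\gamma)\,\mu(dr)+o(1).
\]
Given $\F_\gamma$, the process $u^n_{\gamma+\cdot}$ started in mode $i$ is a strategy for $\beta_{\gamma+\cdot}$ with cost at most $\C(u^n)$. Thus $\limsup U(\mu_n)\le\E v_i(0,\beta_\gamma)\le U(\mu)+T\sqrt\gamma$. So $U$ is upper semicontinuous and a maximizer exists.

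Let $\mu$ be a maximizer and $u$ its rule. One measurement at time $T/2$ is strictly better than none, because it makes a switch profitable with positive probability. Hence $u$ switches in $(0,R]$ with positive probability. For $\mu'=(1-p)\mu+pT\delta_R$ with $0<p<1$, \eqref{eq:parts} gives
\[
J(\mu',u)-J(\mu,u)=p\int_{(0,R]}t(r)\,df_u(r)>0 .
\]
By \eqref{eq:theta} we have $t\le(1+\Lambda T)\theta$ on $(0,R]$, so $K(\mu')\to K(\mu)$ as $p\to0$. Therefore $K(\mu)<\Lambda$ is impossible.
\end{proof}

Until the end of the proof of Theorem \ref{thm:finite}, $\mu$ is a maximizer, $u$ is its rule and $f=f_u$. We \emph{assume that $S$ is infinite} and derive a contradiction.

Write $\mu_A$ for the restriction of $\mu$ to $A$, normalized to have mass one, and write $\zeta(\phi)=\int\phi\,d\zeta$. Fix disjoint compact intervals $A_0,A_1\subset(0,R]$ of positive $\mu$-measure, with $A_0$ to the left of $A_1$. Put
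\[
g(r)=-2\int_r^R\theta^{-3},\qquad\omega=\mu_{A_1}-\mu_{A_0},\qquad\kappa=\frac{\omega(f)}{\omega(g)} .
\]
Here $\omega(g)>0$ and $\omega(f)\ge0$. Let $0<r_*\le\min A_0$, and let $\zeta$ be a signed measure of mass zero on $[r_*,R]$ with $\mu+\zeta\ge0$ and $\sup_r|\zeta[0,r)|\le r_*/(2\Lambda T)$. Taylor's formula and \eqref{eq:theta} give
\begin{equation}\label{eq:taylor}
K(\mu+\zeta)\le\Lambda+\zeta(g)+C\int_0^R\zeta[0,r)^2dr .
\end{equation}
Here and below, $c$ and $C$ are positive constants which depend only on the data, $\mu$, $\omega$ and $r_*$. We have $\kappa>0$. Otherwise $\mu-p\omega$ would, for small $p>0$, be a maximizer with $K<\Lambda$.

\begin{lemma}\label{lem:var}
Let $A\subset[r_*,R]$ have $\mu(A)>0$. There is $p_0>0$ with the following property. Suppose that $A$ and a point $r_0$ lie in a subinterval of $[r_*,R]$ of length at most $\ell$, and put $\zeta=\delta_{r_0}-\mu_A$. Let $u'$ be any strategy and put $\Delta=f_{u'}-f$. Then, for $0<p<p_0$,
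\begin{equation}\label{eq:var}
p\,\zeta(f-\kappa g)+p\,\zeta(\Delta)\le J(\mu,u)-J(\mu,u')+Cp\ell\,(p+\|\Delta\|_\infty).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\ell\le T$. Let $\mu'=\mu+p\zeta-p'\omega$ with $p'=(p\zeta(g)+C_1p^2\ell)/\omega(g)$. Since $|\zeta(g)|\le C\ell$, we have $|p'|\le Cp\ell$ for $p\le1/C_1$. The last term in \eqref{eq:taylor}, applied to $\mu'-\mu$, is then at most $Cp^2\ell$, with $C$ independent of $C_1$. Choose $C_1$ large and then $p_0$ small. Then $\mu'$ is a clock with $K(\mu')\le\Lambda$, so
\[
J(\mu,u)\ge J(\mu',u')=J(\mu,u')+p\,\zeta(f+\Delta)-p'\omega(f)-p'\omega(\Delta).
\]
Since $p'\omega(f)=\kappa p\zeta(g)+\kappa C_1p^2\ell$, this gives \eqref{eq:var}.
\end{proof}

Take $u'=u$ in \eqref{eq:var}, divide by $p$ and let $p\to0$. This gives $(f-\kappa g)(r_0)\le\mu_A(f-\kappa g)$. Now shrink $A$ to a point of $S\setminus\{0\}$. Since $f$ is upper semicontinuous and $r_*$ is arbitrary, we find that
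\begin{equation}\label{eq:kkt}
f-\kappa g\text{ attains its maximum over $(0,R]$ at every point of }S\setminus\{0\}.
\end{equation}
In particular,
\begin{equation}\label{eq:flux}
f(r)-f(a)\ge2\kappa\int_a^r\theta^{-3}\ge\frac{2\kappa(r-a)}{t(r)^3},\qquad0\le a<r,\quad r\in S .
\end{equation}

\subsection{Proof of Theorem \ref{thm:finite}}
We show that $S$ has no accumulation point.

\begin{lemma}\label{lem:zero}
$S$ does not accumulate at $0$.
\end{lemma}

\begin{proof}
Suppose that it does. By symmetry we may assume $u_0=0$, so that $f(0)=0$. Since $f$ and $t$ are bounded, \eqref{eq:flux} gives $f(r)\ge cr$ and $t(r)\ge cr^{1/3}$ for $r\in S$.

A dyadic decomposition shows that $\P(\beta_s\ge x+s^{2/5}\text{ for some }s\in(0,r])=o(r^2)$. If $b_+(s)\ge x+s^{2/5}$ for all small $s>0$, this would give $f(r)=o(r)$. Hence there are $r_n\downarrow0$ with $b_+(r_n)<x+r_n^{2/5}$. Consequently $r_n\in S$, $x\ge b_0$ and $i=0$.

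Let $u^n$ be open on $[0,r_n)$ and follow the rule afterwards. Before time $r_n$ the strategy $u$ pays at least $c_{01}u_{r_n-}$. Using Proposition \ref{prop:rule}(i) we get
\begin{align*}
J(\mu,u^n)-J(\mu,u)&\ge\int_{[0,r_n)}(x-f)\,d\mu-\E\big[c_{01}-D(r_n,\beta_{r_n})\big]\\
&\ge(x-f(r_n))\,t(r_n)-T\big(r_n^{2/5}+r_n^{1/2}\big).
\end{align*}
Since $f(r_n)\to0$ and $t(r_n)\ge cr_n^{1/3}$, this is positive for large $n$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:interior}
$S$ does not accumulate at any $r^*>0$.
\end{lemma}

\begin{proof}
Suppose that it does, and fix a side from which it accumulates. Put $r_*=\min(r^*/2,\min A_0)$ and let $\gamma<b_0/8$ be small. The constants below do not depend on $\gamma$ or on the parameter $\eta$ of Step 3.

\emph{Step 1: choice of a window.}
Let $b$ be the lower limit of $b_+$ at $r^*$ from the chosen side if this limit is finite (the \emph{finite case}), and let $b=1/\gamma$ otherwise. Choose an open interval $I\subset(r_*,R)$ adjacent to $r^*$ on that side, and points $r_1<r_2$ in $S\cap I$, such that
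\begin{itemize}
\item $I$ has length at most $\gamma^5$ and $b_+\ge b-\gamma$ on $I$;
\item in the finite case there is $r'\in I$ with $r'<r_1$ and $b_+(r')\le b+\gamma$;
\item the corresponding statements hold for $-b_-$.
\end{itemize}
On the left of $r^*$ one chooses the points $r'$ before $r_1,r_2$, and on the right one chooses them afterwards.

Put $\ell=r_2-r_1$ and $a=(r_1+r_2)/2$. Fix $e\in I\cap(r_2,r_2+\ell/2)$ and let $A=I\cap(r_1-\ell/2,a)$. Then $\mu(A)>0$, because $r_1\in S$. The oscillation $\Omega=\max_{a\le r\le e}|\beta_r-\beta_a|$ is independent of $\F_a$, and its fourth moment gives
\begin{equation}\label{eq:osc}
\E[1+\Omega;\,\Omega>\gamma]\le C\ell^2\gamma^{-4}\le C\gamma\ell .
\end{equation}
By \eqref{eq:flux},
\[
c\ell\le f(r_2)-f(a)\le f(e-)-f(a-)=\E[\beta_e(u_{e-}-u_{a-})].
\]
On $\{\Omega\le\gamma\}$, an opening in $[a,e)$ forces $0<\beta_e\le2\beta_a$, and a closing forces $2\beta_a\le\beta_e<0$. By \eqref{eq:osc} and symmetry we may therefore assume that
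\begin{equation}\label{eq:mass}
\E[\beta_a;\ u_{a-}=0,\ u_{e-}=1,\ \Omega\le\gamma]\ge c\ell .
\end{equation}

\emph{Step 2: a steep tail.}
Let $F(z)=\E[\beta_a;\,u_{a-}=0,\,\beta_a>z]=\int_z^\infty\chi(y)dy$. We claim that
\begin{equation}\label{eq:tail}
F(z-\eta)-F(z)\ge\frac{c\eta}\gamma F(z),\qquad z\ge b-2\gamma,\quad0<\eta\le\gamma .
\end{equation}
Let $\varphi_s$ be the $N(0,s)$ density. Then $\chi(y)=y\varphi_a(y-x)\pi(y)$, where $\pi(y)=\P(u_{a-}=0|\beta_a=y)$. A Brownian bridge increases with its endpoint and the rule is monotone, so $\pi$ is non-increasing. The logarithmic derivative of $y\varphi_a(y-x)$ is $1/y-(y-x)/a$. It is at most $C$ for $y\ge b_0/2$, and at most $-c/\gamma$ for $y\ge1/\gamma-3\gamma$.

In the finite case we also condition at the first time $\sigma\ge r'$ with $u_\sigma=0$. Either $\sigma=r'$ or $\sigma$ is a closing time, so $\beta_\sigma\le b+\gamma$. On $\{u_{a-}=0\}$ we have $0<a-\sigma\le\gamma^5$. By the strong Markov property, $\chi$ is a mixture of functions $y\varphi_{a-\sigma}(y-\beta_\sigma)\pi_\sigma(y)$ with $\pi_\sigma$ non-increasing. For $y\ge b+2\gamma$ the logarithmic derivative of $y\varphi_{a-\sigma}(y-\beta_\sigma)$ is at most $1/b_0-\gamma^{-4}\le-1/\gamma$.

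In both cases it follows that
\[
\chi(y)\le C\chi(z)\exp(-c(y-z)/\gamma)\qquad\text{for almost all }y\ge z\ge b-3\gamma .
\]
Integration in $y$ gives $\chi(z)\ge cF(z)/\gamma$, and \eqref{eq:tail} follows.

\emph{Step 3: lowering the threshold in the window.}
Let $0<\eta\le\gamma$ and $G=\{u_{a-}=0,\ \beta_a>b_0/2\}$. On $G$ and during $[a,e)$, let $u'$ apply the rule to the path $\beta+\eta$. At all other times, and outside $G$, let $u'$ apply the rule to $\beta$. By monotonicity $u'\ge u$. Put
\[
N(r)=\E[\beta_a(u'_r-u_r)],\qquad N^*=\sup_{a\le r<e}N(r),\qquad\Delta=f_{u'}-f .
\]
Let $r\in[a,e)$ or $r=e-$. By monotonicity there is a function $Z_r\le\infty$ of the increments of $\beta$ after $a$ with the following property: the rule started closed from $(a,y)$ is open at $r$ if $y>Z_r$ and closed at $r$ if $y<Z_r$. Up to a null set,
\begin{equation}\label{eq:disc}
\{u'_r\ne u_r\}=G\cap\{Z_r-\eta<\beta_a<Z_r\}.
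\end{equation}
On $\{\Omega\le\gamma\}$ we have $Z_{e-}\ge b-2\gamma$, and so $Z_{e-}-\eta>b_0/2$. By independence, \eqref{eq:tail} and \eqref{eq:mass},
\begin{equation}\label{eq:lower}
N^*\ge\E\big[F(Z_{e-}-\eta)-F(Z_{e-});\Omega\le\gamma\big]\ge\frac{c\eta}\gamma\E\big[F(Z_{e-});\Omega\le\gamma\big]\ge\frac{c\eta\ell}\gamma .
\end{equation}

The function $(1+|y|)\varphi_a(y-x)$ is bounded by $C$, and the two strategies can differ after $e$ only if they differ at $e-$. Conditioning on the increments in \eqref{eq:disc} therefore gives $\|\Delta\|_\infty\le C\eta$. On $G$ we have $\beta_r\ge\beta_a/2-\Omega1_{\{\Omega>\gamma\}}$ for $r\in[a,e)$. The same conditioning and \eqref{eq:osc} give $\Delta(r)\ge N(r)/2-C\eta\ell$.

Both strategies switch only in $S$, and $N(a-)=0$. So there is $r_0\in S\cap[a,e)$ with $N(r_0)\ge N^*/2$, and then
\begin{equation}\label{eq:Delta}
\Delta(r_0)\ge N^*/4-C\eta\ell .
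\end{equation}

\emph{Step 4: the cost of using $u'$.}
For $w\in\{u,u'\}$, let $\Pi(w)$ be $\int_{[a,e)}\beta w\,d\mu$ minus the costs paid in $[a,e)$. The rule is optimal from $(a,\beta_a+\eta)$. Hence
\[
\E\Big[\Pi(w)+\eta\int_{[a,e)}w\,d\mu+v_{w_{e-}}(e,\beta_e+\eta);\ G\Big]
\]
is at least as large for $w=u'$ as for $w=u$. Both strategies follow the rule from time $e$ on, so
\begin{align*}
J(\mu,u)-J(\mu,u')\le{}&\eta\int_{[a,e)}\P(u'_r\ne u_r)\,\mu(dr)\\
&+\E\big[(u'_{e-}-u_{e-})\big(D(e,\beta_e+\eta)-D(e,\beta_e)\big)\big].
\end{align*}
We have $\P(u'_r\ne u_r)\le2N^*/b_0$ for $r\in[a,e)$ and for $r=e-$. By Proposition \ref{prop:rule}(i),
\begin{equation}\label{eq:regret}
J(\mu,u)-J(\mu,u')\le2T\eta N^*/b_0 .
\end{equation}

\emph{Step 5: changing the clock as well.}
The set $A$ and the point $r_0$ lie in a subinterval of $I$ of length at most $2\ell$. Apply Lemma \ref{lem:var} with $p=16T\eta/b_0$, where $\eta$ is so small that $p<p_0$. By \eqref{eq:kkt}, $\zeta(f-\kappa g)=0$. Since $\Delta$ vanishes on $A$, $\zeta(\Delta)=\Delta(r_0)$. With \eqref{eq:Delta} and \eqref{eq:regret}, inequality \eqref{eq:var} becomes
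\[
pN^*/4\le pN^*/8+Cp\eta\ell .
\]
Thus $N^*\le C\eta\ell$, which contradicts \eqref{eq:lower} when $\gamma$ is small.
\end{proof}

Since $S$ is compact, Lemmas \ref{lem:zero} and \ref{lem:interior} contradict the assumption that it is infinite. So for every maximizer $t(\cdot)$ takes finitely many values, and by Proposition \ref{prop:clock} the corresponding schedule has finite support. Existence and $|\lambda|=\Lambda$ follow from Lemma \ref{lem:exist} and Proposition \ref{prop:rule}(iv). \qed

\subsection{Proof of Theorem \ref{thm:free}}
Proposition \ref{prop:clock} does not involve the costs. When they vanish, the supremum in $V$ is approached by following the sign of $\beta_{\rho(t)}$ on a fine time grid. Thus
\[
V(\lambda)=\int_0^T\E\beta_{\rho(t)}^+dt=\int\sqrt{\frac r{2\pi}}\,\mu(dr)=\frac1{2\sqrt{2\pi}}\int_0^R\frac{T-r-\theta(r)}{\sqrt r}\,dr .
\]
This is weakly continuous in $\mu$, so there is a maximizer on $\{K\le\Lambda\}$, and every maximizer has $R>0$. H\"older's inequality gives
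\[
\int_0^Rr^{-1/3}dr\le\Big(\int_0^R\theta(r)r^{-1/2}dr\Big)^{2/3}K(\mu)^{1/3},
\]
with equality if and only if $\theta(r)=kr^{1/6}$ almost everywhere for some $k>0$.

Suppose that $\theta$ is not of this form. Replace $t(r)$ on $(0,R)$ by $r+kr^{1/6}$, with $k$ chosen to preserve $K$. This strictly increases the integral representing $V$. If the new function reaches $T$ before $R$, cut it off there, which lowers $K$ and removes a negative part of the integral. Placing any remaining mass at the right endpoint gives a strictly better clock. Hence every maximizer has $\theta=kr^{1/6}$, and Proposition \ref{prop:clock} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:gain}}
Now $x=0$. The symbols $v_j$, $D$, $b_\pm$ and ``the rule'' refer to the full information clock $\Leb$, and $J^0(w)=J(\Leb,w)$. Let $\mathcal L=\partial_r+\frac12\partial_{yy}$.

The processes $v_0(r,\beta_r)$ and $v_1(r,\beta_r)+\int_0^r\beta_sds$ are supermartingales. The first is a martingale until $\beta$ reaches $b_+$, and the second until $\beta$ reaches $b_-$. Hence $v_0$ is smooth with $\mathcal Lv_0=0$ on $\{y<b_+,\ r<T\}$, and $v_1$ is smooth with $\mathcal Lv_1=-y$ on $\{y>b_-,\ r<T\}$. By time homogeneity $V^0$ is then a differentiable function $V^0(T)$ of the horizon. Let $\Sigma$ be its derivative at $T$.

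Extending or truncating a regular strategy $w$ shows that $V^0(T+s)\ge J^0(w)+sf_w(T)$ for $|s|<T$. Therefore, for regular strategies $w^n$,
\begin{equation}\label{eq:Sigma}
J^0(w^n)\to V^0\quad\Longrightarrow\quad f_{w^n}(T)\to\Sigma .
\end{equation}
Applied to the rule itself, this gives $T\Sigma\ge V^0>0$.

We need the behaviour of $D$ near the free boundary. The Lipschitz estimate below is in the spirit of \cite{DS19}.

\begin{lemma}\label{lem:reg}
The functions $b_\pm$ are finite and locally Lipschitz on $[0,T)$, and $|b_\pm(r)|\to\infty$ as $r\to T$. Let $T_1<T$. Uniformly for $r\le T_1$, as $z\downarrow0$,
\begin{equation}\label{eq:quad}
c_{01}-D(r,b_+(r)-z)=b_+(r)z^2+O(z^3),
\end{equation}
and symmetrically at $b_-$. If $w$ is regular and follows the rule from $T_1$ on, then
\begin{align}\label{eq:ito}
V^0-J^0(w)=\E\Big[&\int_0^{T_1}|\beta_r|\big(1_{\{w_r=0,\,\beta_r\ge b_+(r)\}}+1_{\{w_r=1,\,\beta_r\le b_-(r)\}}\big)dr\notag\\
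&+\sum_{\substack{\text{openings}\\\sigma<T_1}}(c_{01}-D)(\sigma,\beta_\sigma)+\sum_{\substack{\text{closings}\\\sigma<T_1}}(c_{10}+D)(\sigma,\beta_\sigma)\Big].
\end{align}
\end{lemma}

\begin{proof}
Comparison with constant strategies gives $|D(T-s,y)|\le s(|y|+\sqrt s)$. Hence $|b_\pm|\to\infty$ at $T$.

Let $r,r'\le T_1$ and $s_0=T-\max(r,r')$. Run the paths $(r+s,y+B_s)$ and $(r'+s,y'+B_s)$ with the same Brownian motion $B$. Let $\sigma$ be the first $s$ at which the first path is in the closing region, or the second is in the opening region, or $s=s_0$. The martingale properties above give
\[
D(r,y)-D(r',y')\le(y-y')\E\sigma+\E\big[D(r+\sigma,y+B_\sigma)-D(r'+\sigma,y'+B_\sigma)\big].
\]
The last difference is non-positive if $\sigma<s_0$. If $\sigma=s_0$, it is at most $|r-r'|(|y|+|y'|+|B_\sigma|+\sqrt T)$. Moreover $\P(\sigma=s_0)\le\E\sigma/s_0$, and the Cauchy--Schwarz inequality gives $\E[|B_\sigma|;\sigma=s_0]\le\E\sigma/\sqrt{s_0}$. So there is $L=L(T_1)$ with
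\begin{equation}\label{eq:cone}
D(r,y)-D(r',y')\le\big(y-y'+L(1+|y|+|y'|)|r-r'|\big)\,\E\sigma .
\end{equation}
Taking $y=b_+(r)$ shows that $b_+$ is either finite and locally Lipschitz on $[0,T)$ or identically infinite. The second alternative would give $v_0\equiv0$, which is false. The boundary $b_-$ is treated by symmetry.

Between the boundaries, and for $r\le T_1$, \eqref{eq:cone} gives $|D_r|\le CD_y\le C$. Hence $D_{yy}=-2y-2D_r$ is bounded there. With $r=r'$, \eqref{eq:cone} also shows that $D_y(r,y)$ is at most the expected time, truncated at the horizon, needed to reach $b_+$ from $(r,y)$. This tends to $0$ as $y\uparrow b_+(r)$, because $b_+$ is Lipschitz. Thus $D_y=O(b_+-y)$ and $D_{yy}=-2b_++O(b_+-y)$, which proves \eqref{eq:quad}.

On $[0,T_1]\times\R$ the function $D$ is therefore Lipschitz in $r$ and $C^{1,1}$ in $y$. Near every point one of $v_0,v_1$ is smooth, so both have this regularity locally. Almost everywhere, $\mathcal Lv_0=-|y|1_{\{y\ge b_+\}}$ and $\mathcal Lv_1+y=-|y|1_{\{y\le b_-\}}$. It\^o's formula for functions with generalized derivatives \cite[Section 2.10]{K80}, applied to $v_{w_r}(r,\beta_r)$, gives \eqref{eq:ito}.
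\end{proof}

\emph{Step 1: constant noise.}
For $\lambda_\e$ we have $\rho(t)=t-\e\tanh(t/\e)$, see \cite{O18}. Thus $\theta(r)\ge\e\tanh(r/\e)$ on $[0,R]$. Let $u^\e$ be the rule of this clock. By \eqref{eq:parts} and the bound $f_{u^\e}(r)\le\sqrt r$, for every $n$,
\[
V^0-V(\lambda_\e)\ge J^0(u^\e)-V(\lambda_\e)=\int\theta\,df_{u^\e}\ge\e\tanh(n)\big(f_{u^\e}(T)-\sqrt{n\e}\big).
\]
Since $V(\lambda_\e)\to V^0$ by \cite{O18}, we have $J^0(u^\e)\to V^0$. Now \eqref{eq:Sigma} gives
\begin{equation}\label{eq:cont}
\liminf_{\e\to0}\e^{-1}\big(V^0-V(\lambda_\e)\big)\ge\Sigma .
\end{equation}

\emph{Step 2: overshoots.}
Let $H$ be the first ascending ladder height of a standard Gaussian random walk. The overshoot of the walk over a level tending to infinity converges in law to the distribution with density $\P(H>z)/\E H$. The Wiener--Hopf factorization reads $|1-\E\exp(\mathrm isH)|^2=1-\exp(-s^2/2)$. For both facts see \cite[Chapters XI and XVIII]{Fe71}. The overshoots have uniformly Gaussian tails, so their moments converge too.

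The characteristic function of the limit law thus has squared modulus
\[
\frac{1-\exp(-s^2/2)}{s^2/2}=1-\frac{s^2}4+O(s^4),
\]
so its variance is $1/4$. Let $\nu>0$ be its mean. We shall shift the boundary by $\nu\sqrt h$, which is Chernoff's correction \cite{C65}. The role of overshoots in the value of discretized stopping problems is analysed in \cite{DW05}.

\emph{Step 3: a strategy for the batches.}
Let $h=\alpha\e$. The conditional variance after the $k$-th batch satisfies $1/P_k=1/(P_{k-1}+h)+h/\e^2$, with $P_0=0$. It increases to
\[
P=\sqrt{\e^2+h^2/4}-h/2 .
\]
Hence $\rho(t)\ge(h\lfloor t/h\rfloor-P)^+$. Let $\mu_h$ be the image of Lebesgue measure on $[0,T)$ under the right-hand side. Since $f_u$ is non-decreasing when $u$ is the rule of $\mu_h$, we have $V(\lambda_{\e,h})\ge U(\mu_h)$. Call the positive numbers $kh-P$ \emph{epochs}. The clock $\mu_h$ has $\theta\le P$ at epochs and $\theta\le P+h$ everywhere.

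Fix $\gamma>0$, and let $T_1<T$. Before $T_1$, let $w$ switch only at epochs: it opens if $\beta\ge b_+-\nu\sqrt h$ and closes if $\beta\le b_-+\nu\sqrt h$. From $T_1$ on, let $w$ follow the rule. For small $h$ this strategy is regular. By Lemma \ref{lem:reg} we can choose $T_1$, independently of $h$, such that
\[
f_w(T)-f_w(T_1-)\le\E\Big[|\beta_T|;\ \max_{[0,T]}|\beta|\ge\inf_{[T_1,T]}\min(b_+,-b_-)\Big]\le\gamma .
\]
Then \eqref{eq:parts} gives
\begin{equation}\label{eq:delay}
J^0(w)-J(\mu_h,w)\le Pf_w(T)+\gamma h .
\end{equation}

\emph{Step 4: the loss in one period.}
Consider a maximal period during which $w=0$. It starts with $\beta\le0$. Fix $M>\nu$ and let $\sigma$ be the first time in the period at which $\beta=b_+-M\sqrt h$. The contribution $Q$ of this period to \eqref{eq:ito}, including the opening which ends it, vanishes unless $\sigma<T_1$.

On that event, condition on $\F_\sigma$ and put $B_s=(\beta_{\sigma+hs}-b_+(\sigma))/\sqrt h$. This is a Brownian motion started at $-M$. In these coordinates the epochs are $\phi,\phi+1,\dots$ for some $\phi\in[0,1]$, and the boundary stays within $Cs\sqrt h$ of $0$. Let $h\to0$ along any sequence for which the values of $\sigma$ and $\phi$ converge. By \eqref{eq:quad}, almost surely,
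\[
\limsup\frac Q{h\,b_+(\sigma)}\le Q_0:=\int_0^\varsigma1_{\{B_s>0\}}ds+(B_\varsigma^-)^2,
\]
where $\varsigma$ is the first limiting epoch with $B\ge-\nu$.

The variables $Q/h$ are bounded in $L^2$. Indeed, the opening contributes at most $Ch$. Also, each time $\beta$ reaches $b_+$, the opening condition holds at the next epoch with conditional probability at least $1/2$. So the time spent above $b_+$ is at most $h$ times a variable with geometric tails, and the factor $|\beta_r|$ has a supremum with bounded moments.

It\^o's formula for $(B^+)^2$, stopped at $\varsigma\wedge(\phi+n)$, and monotone convergence give $\E Q_0=\E B_\varsigma^2$. Now $B_\varsigma+\nu$ is the overshoot over the level $-\nu$. By Step 2, $\E B_\varsigma^2\to1/4$ as $M\to\infty$, uniformly in $\phi$. So for $M$ large and then $h$ small,
\[
\E[Q|\F_\sigma]\le(\tfrac14+\gamma)\,h\,b_+(\sigma)\qquad\text{on }\{\sigma<T_1\}.
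\]
With conditional probability tending to one, uniformly in $\sigma$, there is an epoch in $[\sigma,\sigma+\sqrt h]$ with $\beta\ge b_+$. The period has then ended, with an opening at which $\beta\ge b_+(\sigma)-C\sqrt h$. Hence, for small $h$, $b_+(\sigma)$ is at most $1+\gamma$ times the conditional expectation of $|\beta|$ at the opening which ends the period, taken to be $0$ if there is none.

Open periods are symmetric. Summing over all periods gives
\begin{equation}\label{eq:disc2}
V^0-J^0(w)\le(\tfrac14+\gamma)(1+\gamma)\,hf_w(T).
\end{equation}
Since $f_w(T)\le\sqrt T$, \eqref{eq:Sigma} shows that $f_w(T)\to\Sigma$. We add \eqref{eq:delay} and \eqref{eq:disc2}, and let $\e\to0$ and then $\gamma\to0$. This yields
\begin{equation}\label{eq:batch}
\limsup_{\e\to0}\frac{V^0-V(\lambda_{\e,\alpha\e})}\e\le\Big(\sqrt{1+\frac{\alpha^2}4}-\frac\alpha2+\frac\alpha4\Big)\Sigma .
\end{equation}
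The theorem follows from \eqref{eq:cont} and \eqref{eq:batch}. \qed

\section{Numerical illustration}\label{sec:num}

Under $\lambda_{\e,\alpha\e}$ the conditional variance of $W_t$ settles into a sawtooth between $P$ and $P+h$. Its time average is asymptotic to $P+h/2=\e\sqrt{1+\alpha^2/4}$, against $\e$ under $\lambda_\e$. Table \ref{tab} compares this ratio with the bound of Theorem \ref{thm:gain}. The entries are values of the two formulas and do not come from a simulation.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
Spacing $\alpha=h/\e$&$1/2$&$1$&$2/\sqrt3$&$2$&$8/3$\\\hline
Ratio of mean square errors&1.031&1.118&1.155&1.414&1.667\\\hline
Bound on the ratio of losses&0.906&0.868&0.866&0.914&1.000\\\hline
\end{tabular}
\medskip
\caption{Equal batches against constant noise, for $x=0$ and $\e\to0$.}\label{tab}
\end{table}

For $0<\alpha<8/3$ and small $\e$, the manager thus has worse estimates on average and earns more. By \eqref{eq:cont} and \eqref{eq:batch}, any fixed fraction of the budget above $3/4$, spent in suitably spaced equal batches, beats the whole budget spent at a constant rate once the budget is large.

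\section{Summary and conclusion}\label{sec:concl}

With positive switching costs, every optimal deterministic way of observing a Brownian revenue on a precision budget consists of finitely many measurements. The proof is by contradiction and gives no bound on their number. Theorem \ref{thm:gain} suggests that this number grows like $\sqrt\Lambda$.

Theorem \ref{thm:gain} is only an upper bound. We have not proved a matching lower bound for equal batches, and we have not determined the asymptotic loss of the optimal schedule, which may also vary the density of batches over the horizon. Schedules which react to the observations are not covered by our results.

\end{document}
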